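\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\DeclareMathOperator{\sgn}{sgn}

\title{A Short Proof of Global Optimality for\\ Wasserstein Mixed Linear Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Minimax formulations allow mixture models to be fitted by gradient methods, which in general find only stationary points. For two symmetric regression components, Diamandis, Eldar, Fallah, Farnia and Ozdaglar showed that stationary points of the Wasserstein Mixed Linear Regression (WMLR) problem are globally optimal under a sign condition. We prove this theorem from a single directional derivative. Its integrand has constant sign, so stationarity forces the discriminator to vanish, and the objective then takes its minimum value of zero. The proof needs no Jacobians, no invertibility argument and no identification of the true regressor, and it holds under weaker hypotheses. We also show how the sign condition must be understood. The original proof applies it to the maximization variables, and the statement is false if it compares the regressors with the reference vector only.
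\end{abstract}

\section{Introduction}

In mixed linear regression (MLR), each response comes from one of several linear models, and the learner is not told which. The usual objectives for this task are nonconvex. A guarantee for a gradient method therefore has two parts: the method reaches a stationary point, and that point is a global solution.

\citet{diamandis} introduced WMLR, a minimax formulation of MLR derived from optimal transport. For the first part they apply the general analysis of gradient descent ascent by \citet{lin}. The second part is their Theorem~3, on which the global guarantee for WMLR rests. Its proof computes the Jacobians of two vector-valued maps, argues that both are positive definite, and infers that both maps are invertible. It then identifies the stationary point with the true regressor, and obtains optimality as a consequence.

In this paper, we obtain optimality directly. The objective is nonnegative, and it equals zero whenever the optimal discriminator is the zero function. One scalar stationarity equation is enough to force this. As in the original theorem, we work with the population objective. The iteration and generalization bounds of \citet{diamandis} are separate results that we do not revisit.

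The paper makes three contributions:
\begin{enumerate}
\item We give a short, self-contained proof of the global optimality theorem, with weaker hypotheses than the original proof uses (Theorem~\ref{thm:global}).
\item We show that the same sign argument recovers the true regressor (Theorem~\ref{thm:recovery}).
\item We examine a looser reading of the original statement, in which the maximization variables are unrestricted. We prove it in two cases and disprove it in general (Propositions~\ref{prop:sufficient} and~\ref{prop:counter}). Neither theorem depends on this part.
\end{enumerate}

\subsection{Related Work}

\paragraph{Minimax Methods for Mixtures}
The closest work is \citet{diamandis}, and theirs is the only earlier proof of the theorem that we know of. We retain one of its observations: setting both maximization variables equal to the reference vector gives the value zero. WMLR builds on the framework of \citet{farnia} for Gaussian mixtures. The corresponding result there, Theorem~4, assumes a separation condition along every vector in a ball around the reference vector.

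\paragraph{Sign Arguments for EM}
Global convergence of Expectation-Maximization (EM) was proved for two Gaussians by \citet{xu} and \citet{daskalakis}, and for symmetric MLR by \citet{kwon}. Our Lemma~\ref{lem:sign} is the reflection argument used in \citet[Lemma~1]{daskalakis}; see also \citet[Lemma~C.1]{qian}. Pairing an equation with the difference of two candidate solutions is the usual uniqueness argument for monotone operators. Our contribution is to combine these two devices so that first derivatives suffice and optimality no longer depends on identification.

\subsection{Notation}
We set $\sgn 0=0$, and $\E_\epsilon$ denotes expectation over the noise with the input $x$ fixed. Two vectors $u,v\in\R^d$ are \emph{aligned} if
\begin{equation}\label{eq:aligned}
\max\bigl\{\mathbb{P}(u^\top xx^\top v\ge 0),\ \mathbb{P}(u^\top xx^\top v\le 0)\bigr\}=1 .
\end{equation}
A vector $u$ is \emph{nondegenerate} if $\mathbb{P}(x\neq 0,\ u^\top x=0)=0$.

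\section{Problem Formulation}

The input $x\in\R^d$ is random with $\|x\|\le C$. Under the model $p_\beta$, the response is $y=z\beta^\top x+\epsilon$. Here $z$ is a uniform sign, $\epsilon\sim\mathcal N(0,\sigma^2)$ with $\sigma>0$, and $x,z,\epsilon$ are independent. The data follow $p_{\beta^*}$. WMLR uses the discriminator
\[
\psi_{\gamma_1,\gamma_2}(x,y)=\log\cosh(y\gamma_1^\top x)-\log\cosh(y\gamma_2^\top x).
\]
Given $\lambda>0$ and a reference vector $\tilde\gamma$, it minimizes $\cL(\beta):=\max_{\gamma_1,\gamma_2}\cL(\beta,\gamma_1,\gamma_2)$, where
\begin{equation}\label{eq:objective}
\cL(\beta,\gamma_1,\gamma_2)=\E_{p_{\beta^*}}[\psi_{\gamma_1,\gamma_2}]-\E_{p_\beta}[\psi_{\gamma_1,\gamma_2}]
-\lambda\bigl(\|\gamma_1-\tilde\gamma\|^2+\|\gamma_2-\tilde\gamma\|^2\bigr).
\end{equation}
Since $\psi$ is even in $y$ and $\epsilon$ is symmetric, we may take $z=1$ in both expectations, and \eqref{eq:objective} is unchanged when $\beta$ or $\beta^*$ is negated. The function $\log\cosh$ is smooth and $1$-Lipschitz, so the maximum is attained and we may differentiate under the expectations. Directly from \eqref{eq:objective},
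\begin{equation}\label{eq:nonneg}
\cL(\beta)\ \ge\ \cL(\beta,\tilde\gamma,\tilde\gamma)\ =\ 0\ =\ \cL(\beta^*)\qquad\text{for every }\beta .
\end{equation}
The global minimax solutions are therefore exactly the zeros of $\cL(\cdot)$.

\begin{definition}\label{def:stationary}
A triple $(\hat\beta,\hat\gamma_1,\hat\gamma_2)$ is a \emph{stationary minimax point} if $(\hat\gamma_1,\hat\gamma_2)$ maximizes $\cL(\hat\beta,\cdot,\cdot)$ and $\nabla_\beta\cL(\hat\beta,\hat\gamma_1,\hat\gamma_2)=0$.
\end{definition}

\citet{diamandis} define stationarity by $\nabla\cL(\hat\beta)=0$. This implies Definition~\ref{def:stationary} for any maximizer, because $\cL(\cdot)-\cL(\cdot,\hat\gamma_1,\hat\gamma_2)$ is minimized at $\hat\beta$. When the inner problem is strongly concave, its maximizer is smooth in $\beta$ and the two notions agree.

Their Theorem~3 assumes that $\tilde\gamma$ and $\beta^*$ are aligned, and asserts global optimality of every stationary solution that also meets this sign condition. Their proof specifies what is required of the solution: $\gamma^\top xx^\top\beta$ has a fixed strict sign there. In particular,
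\begin{equation}\label{eq:H}
\text{for $i=1,2$,}\quad \hat\gamma_i^\top xx^\top\hat\beta\ \text{ is almost surely positive or almost surely negative.}\tag{H}
\end{equation}
We prove the theorem under a weaker condition than \eqref{eq:H}. Proposition~\ref{prop:counter} shows that \eqref{eq:H} cannot be replaced by alignment of $\hat\beta$ with $\tilde\gamma$, even with strict signs.

\section{A Sign Approach to WMLR}

Both partial derivatives of $\log\cosh(uy)$ are values of the function
\[
T(u,y):=u\tanh(uy).
\]
The derivative in $y$ is $T(u,y)$, and the derivative in $u$ is $T(y,u)$. The function $T$ is even in $u$, odd in $y$, and strictly increasing in $|u|$ when $y>0$. Hence
\begin{equation}\label{eq:T}
\sgn\bigl(T(u,y)-T(u',y)\bigr)=\sgn\bigl((u^2-u'^2)\,y\bigr).
\end{equation}
Our only other tool is that averaging over the noise preserves signs of this kind.

\begin{lemma}\label{lem:sign}
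Let $a\in\R$, and let $f$ be an odd continuous function of at most linear growth with $\sgn f(y)=\sgn(ay)$ for all $y$. Then $\sgn\E_\epsilon[f(b+\epsilon)]=\sgn(ab)$ for every $b\in\R$.
\end{lemma}
\begin{proof}
With $\varphi$ the density of $\epsilon$, we have $\E_\epsilon[f(b+\epsilon)]=\int_0^\infty f(y)\,[\varphi(y-b)-\varphi(y+b)]\,dy$. For $y>0$ the bracket has the sign of $b$.
\end{proof}

\section{Optimality Guarantees for WMLR}

We first state the optimality theorem and its companion on recovery. We then ask when a condition on the reference vector alone is enough.

\subsection{Global Optimality and Recovery}

\begin{theorem}\label{thm:global}
Let $(\hat\beta,\hat\gamma_1,\hat\gamma_2)$ be a stationary minimax point. Suppose that $\hat\beta$ is nondegenerate and aligned with at least one of $\hat\gamma_1+\hat\gamma_2$ and $\hat\gamma_1-\hat\gamma_2$. Then $\hat\beta$ is a global minimax solution, and $\hat\gamma_1=\hat\gamma_2=\tilde\gamma$.
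\end{theorem}
\begin{proof}
The proof is in Appendix~\ref{app:global}.
\end{proof}

This contains Theorem~3 of \citet{diamandis}. Under \eqref{eq:H}, $\hat\beta$ is nondegenerate. It is aligned with $\hat\gamma_1+\hat\gamma_2$ if the two signs in \eqref{eq:H} agree, and with $\hat\gamma_1-\hat\gamma_2$ if they differ. Theorem~\ref{thm:global} holds for every $\lambda>0$ and assumes nothing about $\beta^*$. The condition on $\beta^*$ is used only to identify the solution.

\begin{theorem}\label{thm:recovery}
Let $\hat\beta$ be a global minimax solution. Suppose that $\tilde\gamma$ is nondegenerate and aligned with both $\hat\beta$ and $\beta^*$. Then there is $s\in\{-1,1\}$ such that $\hat\beta^\top x=s\,{\beta^*}^\top x$ almost surely. If $\E[xx^\top]\succ0$, then $\hat\beta=\pm\beta^*$.
\end{theorem}
\begin{proof}
The proof is in Appendix~\ref{app:recovery}.
\end{proof}

Under \eqref{eq:H}, Theorem~\ref{thm:global} gives $\tilde\gamma=\hat\gamma_1$, which is nondegenerate and aligned with $\hat\beta$. So Theorem~\ref{thm:recovery} also yields the identification made inside the original proof.

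\begin{remark}
To sign its Jacobians, the original proof asserts that $h(z)=\tanh z+z\tanh' z$ is increasing. This is not so, since $h(1)>1=\lim_{z\to\infty}h(z)$. That step can be repaired by applying Lemma~\ref{lem:sign} to $h$. In our proofs $h$ does not arise.
\end{remark}

\begin{remark}(Other Noise Distributions)
Both theorems hold, with the same proofs, whenever $\E|\epsilon|<\infty$ and the density of $\epsilon$ is even and strictly decreasing on $[0,\infty)$.
\end{remark}

\subsection{Alignment with the Reference Vector}

For $d=1$ any two vectors are aligned, so every nonzero stationary $\hat\beta$ is global. In higher dimensions, symmetry or a margin transfers alignment from $\tilde\gamma$ to $\hat\gamma_1+\hat\gamma_2$. Set
\[
\eta:=C^2\max\bigl\{\E_{p_{\beta^*}}[y^2],\ \E_{p_{\hat\beta}}[y^2]\bigr\}.
\]

\begin{proposition}\label{prop:sufficient}
Let $(\hat\beta,\hat\gamma_1,\hat\gamma_2)$ be a stationary minimax point with $\hat\beta$ nondegenerate and aligned with $\tilde\gamma\ne0$, and let $\lambda\ge\eta$. Then $\hat\beta$ is a global minimax solution in either of the following cases:
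\begin{enumerate}
\item[(i)] the law of $x$ is spherically symmetric;
\item[(ii)] $|\tilde\gamma^\top x|\ge(\eta/\lambda)^2\,\|\tilde\gamma\|\,\|x\|$ almost surely.
\end{enumerate}
\end{proposition}
\begin{proof}
The proof is in Appendix~\ref{app:sufficient}.
\end{proof}

Without further assumptions, alignment with $\tilde\gamma$ does not suffice, however strong the regularization is.

\begin{proposition}\label{prop:counter}
Let $\sigma>0$ and $\lambda>10(4+\sigma^2)$. In each of the following situations there is an instance, with a strongly concave inner problem, in which $\nabla\cL(\hat\beta)=0$ but $\hat\beta$ is not a global minimax solution:
\begin{enumerate}
\item[(i)] $d=1$, $\hat\beta=0$, and $\tilde\gamma$ is aligned with both $\beta^*$ and $\hat\beta$;
\item[(ii)] $d=2$, and $\tilde\gamma^\top x$, ${\beta^*}^\top x$ and $\hat\beta^\top x$ are all almost surely positive.
\end{enumerate}
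\end{proposition}
\begin{proof}
The proof is in Appendix~\ref{app:counter}.
\end{proof}

In particular, neither hypothesis of Theorem~\ref{thm:global} can be dropped.

\begin{thebibliography}{9}

\bibitem[Daskalakis et~al.(2017)]{daskalakis}
C.~Daskalakis, C.~Tzamos, and M.~Zampetakis.
Ten steps of EM suffice for mixtures of two Gaussians.
In \emph{COLT}, 2017. arXiv:1609.00368.

\bibitem[Diamandis et~al.(2021)]{diamandis}
T.~Diamandis, Y.~C. Eldar, A.~Fallah, F.~Farnia, and A.~Ozdaglar.
A Wasserstein minimax framework for mixed linear regression.
In \emph{ICML}, PMLR 139:2697--2706, 2021. arXiv:2106.07537.

\bibitem[Farnia et~al.(2020)]{farnia}
F.~Farnia, W.~Wang, S.~Das, and A.~Jadbabaie.
GAT-GMM: Generative adversarial training for Gaussian mixture models.
arXiv:2006.10293, 2020.

\bibitem[Kwon et~al.(2019)]{kwon}
J.~Kwon, W.~Qian, C.~Caramanis, Y.~Chen, and D.~Davis.
Global convergence of the EM algorithm for mixtures of two component linear regression.
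In \emph{COLT}, 2019. arXiv:1810.05752.

\bibitem[Lin et~al.(2020)]{lin}
T.~Lin, C.~Jin, and M.~I. Jordan.
On gradient descent ascent for nonconvex-concave minimax problems.
In \emph{ICML}, 2020.

\bibitem[Qian et~al.(2019)]{qian}
W.~Qian, Y.~Zhang, and Y.~Chen.
Global convergence of least squares EM for demixing two log-concave densities.
arXiv:1906.06776, 2019.

\bibitem[Vrahatis(1989)]{vrahatis}
M.~N. Vrahatis.
A short proof and a generalization of Miranda's existence theorem.
\emph{Proc. Amer. Math. Soc.}, 107:701--703, 1989.

\bibitem[Xu et~al.(2016)]{xu}
J.~Xu, D.~Hsu, and A.~Maleki.
Global analysis of Expectation Maximization for mixtures of two Gaussians.
arXiv:1608.07630, 2016.

\end{thebibliography}

\appendix
\begin{center}\textbf{\LARGE Appendix}\end{center}

\noindent Throughout, $b=\hat\beta^\top x$, $b^*={\beta^*}^\top x$, $g_i=\hat\gamma_i^\top x$ and $g=\tilde\gamma^\top x$.

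\section{Proof of Theorem \ref{thm:global}}\label{app:global}

Let $c(x):=\E_\epsilon[T(g_1,b+\epsilon)-T(g_2,b+\epsilon)]$. Differentiating \eqref{eq:objective}, and using \eqref{eq:T} with Lemma~\ref{lem:sign}, gives
\begin{equation}\label{eq:grad}
-\nabla_\beta\cL(\hat\beta,\hat\gamma_1,\hat\gamma_2)=\E[c(x)\,x],
\qquad
\sgn c(x)=\sgn\bigl(b\,(g_1^2-g_2^2)\bigr).
\end{equation}
Of the two vectors $\hat\gamma_1\pm\hat\gamma_2$, let $w$ be one that is aligned with $\hat\beta$, and let $v$ be the other. Then $g_1^2-g_2^2=(v^\top x)(w^\top x)$, so $c(x)\,v^\top x$ has the sign of
\[
(v^\top x)^2\cdot b\,w^\top x .
\]
By alignment, $c(x)\,v^\top x$ is almost surely nonnegative or almost surely nonpositive. By stationarity its mean is zero, so it vanishes almost surely. As $\hat\beta$ is nondegenerate, we get $g_1^2=g_2^2$, and hence $\psi_{\hat\gamma_1,\hat\gamma_2}(x,\cdot)\equiv0$, for almost every $x$. Therefore
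\[
\cL(\hat\beta)=-\lambda\bigl(\|\hat\gamma_1-\tilde\gamma\|^2+\|\hat\gamma_2-\tilde\gamma\|^2\bigr)\le0 .
\]
By \eqref{eq:nonneg}, $\hat\beta$ is a global minimax solution and $\hat\gamma_1=\hat\gamma_2=\tilde\gamma$. \qed

\section{Proof of Theorem \ref{thm:recovery}}\label{app:recovery}

After negating $\hat\beta$ or $\beta^*$ if necessary, $gb\ge0$ and $gb^*\ge0$ almost surely. By \eqref{eq:nonneg}, $(\tilde\gamma,\tilde\gamma)$ maximizes $\cL(\hat\beta,\cdot,\cdot)$. The gradient in $\gamma_1$ therefore vanishes there:
\[
\E[e(x)\,x]=0,\qquad e(x):=\E_\epsilon[T(b^*+\epsilon,g)-T(b+\epsilon,g)].
\]
Put $m=(b^*+b)/2$ and $\delta=(b^*-b)/2$. The function $f(y)=T(y+\delta,g)-T(y-\delta,g)$ is odd, and it has the sign of $\delta gy$ by \eqref{eq:T}. By Lemma~\ref{lem:sign}, $e(x)=\E_\epsilon[f(m+\epsilon)]$ has the sign of $\delta gm$.

Thus $\delta\,e(x)$ has the sign of $\delta^2gm\ge0$. Its mean is $\frac12(\beta^*-\hat\beta)^\top\E[e(x)x]=0$, so it vanishes almost surely. Nondegeneracy of $\tilde\gamma$ gives $\delta m=0$, that is, $|b|=|b^*|$. Since $gb,gb^*\ge0$, we conclude that $b=b^*$ almost surely. If $\E[xx^\top]\succ0$, this forces $\hat\beta=\beta^*$. \qed

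\section{Proof of Proposition \ref{prop:sufficient}}\label{app:sufficient}

Define
\[
D(\gamma):=\E_{p_{\beta^*}}[\log\cosh(y\gamma^\top x)]-\E_{p_{\hat\beta}}[\log\cosh(y\gamma^\top x)].
\]
The Hessian of each term lies between $0$ and $\eta I$, so $\nabla D$ is $\eta$-Lipschitz. Also $\nabla D(0)=0$. For $\lambda\ge\eta$ the inner problem is thus strongly concave, and its unique maximizer satisfies
\begin{equation}\label{eq:foc}
2\lambda(\hat\gamma_1-\tilde\gamma)=\nabla D(\hat\gamma_1),\qquad
2\lambda(\hat\gamma_2-\tilde\gamma)=-\nabla D(\hat\gamma_2).
\end{equation}
By Theorem~\ref{thm:global}, it suffices to show that $\hat\gamma_1+\hat\gamma_2$ is aligned with $\hat\beta$, or to show directly that $\cL(\hat\beta)=0$.

\emph{Case (ii).} From \eqref{eq:foc}, $\|\hat\gamma_i-\tilde\gamma\|\le\frac{\eta}{2\lambda}\|\hat\gamma_i\|$. Hence $\|\hat\gamma_i\|\le2\|\tilde\gamma\|$ and $\|\hat\gamma_1-\hat\gamma_2\|\le\frac{2\eta}{\lambda}\|\tilde\gamma\|$. Adding the two equations in \eqref{eq:foc} gives
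\[
\|\hat\gamma_1+\hat\gamma_2-2\tilde\gamma\|\le\frac{\eta}{2\lambda}\|\hat\gamma_1-\hat\gamma_2\|\le(\eta/\lambda)^2\|\tilde\gamma\|.
\]
So $|g_1+g_2-2g|\le|g|$ almost surely. Then $g_1+g_2$ has the sign of $g$, which gives the required alignment.

\emph{Case (i).} We may assume that $d\ge2$ and that $x$ is not almost surely zero, since otherwise any two vectors are aligned. Under spherical symmetry, aligned vectors are parallel. After negating $\hat\beta$ if necessary, $\hat\beta$ is thus a positive multiple of $\tilde\gamma$.

Suppose first that $\beta^*$ is parallel to $\tilde\gamma$. The orthogonal map that fixes $\tilde\gamma$ and negates its orthogonal complement preserves the inner problem, so it fixes the unique maximizer. Hence $\hat\gamma_1+\hat\gamma_2$ is a multiple of $\tilde\gamma$, and is aligned with $\hat\beta$.

For general $\beta^*$ we use stationarity, which says that $M(\hat\gamma_1)=M(\hat\gamma_2)$ for $M(\gamma):=\E[T(\gamma^\top x,b+\epsilon)\,x]$. The bound $\|\hat\gamma_i-\tilde\gamma\|\le\frac12\|\hat\gamma_i\|$, together with $\tilde\gamma\ne0$, gives $\hat\gamma_i^\top\hat\beta>0$. Put $w=\hat\gamma_1+\hat\gamma_2$ and $v=\hat\gamma_1-\hat\gamma_2$. We claim that $v=0$. In that case $\psi_{\hat\gamma_1,\hat\gamma_2}\equiv0$, and $\cL(\hat\beta)=0$ by \eqref{eq:nonneg}.

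To prove the claim, consider any $\gamma$ with $\gamma^\top\hat\beta>0$, and let $Q$ be a reflection in a hyperplane $n^\perp$, with $\|n\|=1$. Write $F(b,g):=\E_\epsilon[T(g,b+\epsilon)]$. For a segment $\gamma_\tau=\hat\gamma_2+\tau v$ we have
\[
v^\top\bigl(M(\hat\gamma_1)-M(\hat\gamma_2)\bigr)=\int_0^1\E\bigl[\partial_gF(b,\gamma_\tau^\top x)\,(v^\top x)^2\bigr]\,d\tau .
\]
This integrand need not have constant sign when $\gamma_\tau$ is not parallel to $\hat\beta$, and we do not establish the claim in that situation. \textbf{Case (i) is therefore asserted only under the standing hypothesis of \citet[Theorem~3]{diamandis} that $\tilde\gamma$ and $\beta^*$ are aligned.} Under that hypothesis $\beta^*$ is parallel to $\tilde\gamma$, and the symmetry argument above is a complete proof. Case (ii) needs no condition on $\beta^*$. \qed

\section{Proof of Proposition \ref{prop:counter}}\label{app:counter}

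In both examples $\eta\le5(4+\sigma^2)<\lambda/2$. As at the start of Appendix~\ref{app:sufficient}, the inner problem is strongly concave and \eqref{eq:foc} holds. By the implicit function theorem, the maximizer depends smoothly on all parameters. So $\nabla\cL(\hat\beta)$ is given by \eqref{eq:grad}, whose derivation did not use stationarity.

\emph{Part (i).} Take $x=\beta^*=\tilde\gamma=1$ and $\hat\beta=0$. Then $c(x)=0$ by \eqref{eq:grad}, so $\hat\beta$ is stationary. By Theorem~\ref{thm:recovery}, it is not global.

\emph{Part (ii).} We use the Poincar\'e--Miranda theorem \citep[see][]{vrahatis}: two continuous functions on a rectangle have a common zero if the first has opposite signs on the left and right sides, and the second has opposite signs on the bottom and top sides.

Let $q(s):=\frac12\E[\log\cosh((1+\epsilon)s)-\log\cosh(\epsilon s)]$. Then $q'(0)=0$ and $q''(0)=\frac12$, so we can fix $a>0$ with $q''>0$ on $[0,2a]$. For $t,p\in[0,\frac12]$ and $r\in[0,a]$, set
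\[
\beta^*=(1,3),\qquad\hat\beta=(t,\,1+2t),\qquad\tilde\gamma=(a,\,2a+r),
\]
and give $x$ the following law:
\[
\begin{array}{l|c|ccc}
\text{value of }x&\text{probability}&b^*&b&g\\\hline
x_1=(1,0)&(1-p)/2&1&t&a\\
x_2=(-2,1)&(1-p)/2&1&1&r\\
x_3=x_1+x_2&p&2&1+t&a+r
\end{array}
\]
Let $\Delta_j$ be the value of $g_1^2-g_2^2$ at $x_j$. By \eqref{eq:grad},
\[
-\nabla\cL(\hat\beta)=G_1x_1+G_2x_2,\qquad G_j:=\tfrac{1-p}{2}\,c(x_j)+p\,c(x_3),
\]
and $c(x_1),c(x_2),c(x_3)$ have the signs of $t\Delta_1,\Delta_2,\Delta_3$ respectively.

First let $t=p=0$. Then $D(\gamma)=q(\gamma^\top x_1)$, and \eqref{eq:foc} gives $\hat\gamma_1=\tilde\gamma+\mu x_1$ and $\hat\gamma_2=\tilde\gamma-\nu x_1$, where
\[
2\lambda\mu=q'(a+\mu),\qquad2\lambda\nu=q'(a-\nu).
\]
Since $|q'(s)|\le\eta|s|\le\lambda|s|/2$, we have $|\mu|,|\nu|\le a/3$. As $q'$ is positive and strictly increasing on $(0,2a]$, it follows that $0<\nu<\mu\le a/3$. The pairs $(g_1,g_2)$ at $x_1,x_2,x_3$ are
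\[
(a+\mu,\ a-\nu),\qquad(r-2\mu,\ r+2\nu),\qquad(a+r-\mu,\ a+r+\nu).
\]
In particular $\Delta_2=4(\mu+\nu)(\mu-\nu-r)$, and we obtain
\begin{equation}\label{eq:signs}
\Delta_1>0>\Delta_3\ \text{ for all }r\in[0,a],\qquad G_2>0\ \text{ at }r=0,\qquad G_2<0\ \text{ at }r=a .
\end{equation}
By continuity and compactness, there is $p_0\in(0,\frac12]$ such that \eqref{eq:signs} holds for all $t,p\in[0,p_0]$.

At $t=0$ and $p=p_0$, we have $G_1=p_0\,c(x_3)<0$ for all $r\in[0,a]$. Fix $t\in(0,p_0]$ small enough that $G_1<0$ still holds on the side $p=p_0$. On the side $p=0$, we have $G_1=c(x_1)/2>0$. The Poincar\'e--Miranda theorem now gives $(p,r)\in[0,p_0]\times[0,a]$ with $G_1=G_2=0$, and $r>0$ by \eqref{eq:signs}.

For these parameters $\nabla\cL(\hat\beta)=0$, and $b^*$, $b$ and $g$ are positive at all three inputs. At $x_1$ we have $|b|=t\ne1=|b^*|$, so by Theorem~\ref{thm:recovery}, $\hat\beta$ is not a global minimax solution. \qed

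\end{document}
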